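\documentclass[aps,prx,reprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Rc}{R_{\mathrm{com}}}

\begin{document}

\title{Unbounded acceleration of continuous-time opinion dynamics\\ by heterogeneous time delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the continuous-time Altafini model with delayed opinion differences, a small delay can speed up convergence. If all links share one delay, however, the asymptotic convergence rate improves by a factor of at most $e$. In this paper, we determine the order of the best rate when the delays are heterogeneous and the network is left unchanged. We first prove that on every signed network the individuals can be given probability distributions of delays, with unbounded support but arbitrarily little mass away from zero, under which opinions converge faster than any exponential. We then show that, on every network with at least one link, the best rate over time-invariant delay distributions supported in $[0,\tau]$ has order exactly $\log\tau$ as $\tau\to\infty$, with constants depending on the network. On large dense random networks with both trust and mistrust, and with strengths of finite fourth moment, the same order is reached with one constant delay per link. If all links of these random networks must share one delay distribution, the interaction types decide the outcome. The best rate stays bounded in the population size $n$ when trust and mistrust have unequal mean weights, and grows at least like $\log\log n$ when the mean weights are equal.
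\end{abstract}

\maketitle

\section{Introduction}

Opinion dynamics describes how the views held in a population change through repeated interaction. Its basic linear models are the averaging rule of DeGroot \cite{DeGroot} and the model of Altafini \cite{Altafini}, in which positive and negative links express trust and mistrust. For these models one asks whether opinions settle, and how fast.

Individuals respond to outdated information, and such delays are usually studied as a threat to convergence. Olfati-Saber and Murray \cite{OSM} found the largest uniform delay tolerated by an undirected cooperative network. Recent work treats nonuniform delays \cite{Naderi}, directed signed networks \cite{Wu}, and momentum methods that remain fast in spite of delay \cite{Dream}.

Delay can also help. Moradian and Kia \cite{MK20} characterized the stable systems $\dot x(t)=-Lx(t-\tau)$ that converge faster for some $\tau>0$, and showed that the rate is at most $e$ times the delay-free rate. Combinations of the current state with one outdated state were analyzed in \cite{CaoRen,MK23}. Yao and Li \cite{YaoLi} studied large random signed networks with five interaction types. They found that a small uniform delay accelerates the continuous-time dynamics, that a larger one slows it, and that a still larger one destroys convergence. They also called for a better understanding of the positive effects of delay.

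The designs known to us that exceed the factor $e$ change more than the delays. They tune feedback gains or subtract delayed terms \cite{RS}, or they use predictors or dynamic controllers \cite{MO,YBL}. A delay has none of this freedom, since it can only distribute a given influence over the past with nonnegative weights. This leads to the following problems.
\\
(I). If the network is fixed and only the delays are chosen, is there any limit to the convergence rate?
\\
(II). What is the best rate when no delay may exceed $\tau$?
\\
(III). How do the answers depend on the interaction types and on the population size?

Our contributions are as follows.
\begin{itemize}
\item There is no limit. On every signed network, spreading an arbitrarily small fraction of each individual's response over its whole past can make the error decay like $t^{-ct}$ (see Theorem \ref{thm1}).
\item On every signed network with at least one link, the best rate over link-dependent delay distributions in $[0,\tau]$ lies between $c\log\tau$ and $C\log\tau$ for large $\tau$, where $c$ and $C$ depend on the network (see Theorem \ref{thm2}).
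\item On the dense random networks of \cite{YaoLi}, with both signs present and finite fourth moments, one constant delay per link gives the order $\log\tau$ with probability tending to one (see Theorem \ref{thm3}).
\item If all links of a normalized network share one delay distribution, the best rate is finite unless the nonzero Laplacian eigenvalues coincide. It has order $\log\log(1/\gamma)$ when their diameter $\gamma$ is small. This separates the random mixtures with equal mean weights of trust and mistrust from the others (see Theorem \ref{thm4} and Corollary \ref{cor1}).
\end{itemize}
As in \cite{MK20,YaoLi}, the rates are asymptotic. We do not claim shorter transients.

Section \ref{sec2} gives the model and auxiliary lemmas, and Section \ref{sec3} proves the main results. Section \ref{sec4} contains two examples, and Section \ref{sec5} concludes. Table \ref{tab1} collects the notation.

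\begin{table}[ht]
\caption{Notations.}\label{tab1}
\begin{tabular}{ll}
\hline
Symbols & Definitions\\
\hline
$\hat k(s)$, $\hat\nu(s)$ & Laplace transforms on $[0,\infty)$\\
$k_1*k_2$ & convolution on $[0,\infty)$\\
$\delta_u$ & unit mass at $u$\\
$a_+$, $a_-$ & $\max\{a,0\}$, $\max\{-a,0\}$\\
$L_{\cI}$ & principal submatrix with index set $\cI$\\
$\Pi$ & $n\times n$ matrix with all entries $1/n$\\
$\|\cdot\|$, $\|\cdot\|_\infty$ & spectral norm, largest absolute row sum\\
$c$, $C$ & positive constants that may vary\\
w.h.p. & with probability tending to $1$ as $n\to\infty$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries and model formulation}\label{sec2}

\subsection{Signed networks}

A signed network on $n$ individuals is a nonzero real matrix $W=[w_{ij}]$ with zero diagonal. Individual $i$ trusts $j$ if $w_{ij}>0$ and mistrusts $j$ if $w_{ij}<0$. No symmetry or connectivity is assumed. We choose the unit of time so that $\sum_j|w_{ij}|\le1$ for all $i$, and call $W$ \emph{normalized} if equality holds for all $i$. The Laplacian $L$ has entries $l_{ii}=\sum_j|w_{ij}|$ and $l_{ij}=-w_{ij}$ for $j\ne i$. Its rank is denoted by $r$. Its eigenvalues lie in the disk $|\lambda-1|\le1$. For a normalized network $\tr L=n$, and therefore $r\ge n/2$.

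More generally, we call a real matrix $L$ \emph{dominant} if $l_{ii}\ge\sum_{j\ne i}|l_{ij}|$ for all $i$.

\begin{lemma}\label{lem1}
Let $L$ be dominant of rank $r\ge1$, and write $L=UV$ with $U\in\mathbb{R}^{n\times r}$ and $V\in\mathbb{R}^{r\times n}$.
\\
(1). The eigenvalues of $VU$ are the nonzero eigenvalues of $L$, and they have positive real parts.
\\
(2). For every complex diagonal matrix $N$,
\begin{align}
s^{r-n}\det(sI+NL)&=\det(sI+VNU)\nonumber\\
&=\sum_{|\cI|\le r}s^{r-|\cI|}\det L_{\cI}\prod_{i\in\cI}N_{ii}.\label{eq:minors}
\end{align}
(3). If $l_{nn}>0$, then $L'=[l_{ij}-l_{in}l_{nj}/l_{nn}]_{i,j<n}$ is dominant of rank $r-1$, and $\det L_{\cI\cup\{n\}}=l_{nn}\det L'_{\cI}$ whenever $n\notin\cI$.
\end{lemma}
\begin{proof}
For small $\epsilon>0$ we have $\|I-\epsilon L\|_\infty\le1$. Hence the nonzero eigenvalues of $L$ have positive real parts, and the eigenvalue zero, if present, is semisimple. Sylvester's determinant identity and the expansion in principal minors give (1) and (2). The rank and the minors in (3) are standard properties of the Schur complement. Finally,
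\[
l'_{ii}-\sum_{j\ne i}|l'_{ij}|\ge|l_{in}|-\frac{|l_{in}|}{l_{nn}}\sum_{j<n}|l_{nj}|\ge0.\qedhere
\]
\end{proof}

A \emph{random mixture network} is built as follows. The pairs of strengths $(s_{ij},s_{ji})$, $i<j$, are i.i.d., with a law that does not depend on $n$. Both coordinates are distributed as a variable $\xi$ with $0<\mathbb{E}\xi^4<\infty$. We put $s_{ii}=0$ and $w_{ij}=s_{ij}/\sum_k|s_{ik}|$, which is well defined w.h.p. The share of trust is
\[
q=\mathbb{E}\xi_+/\mathbb{E}|\xi|,
\]
and we assume $0<q<1$. This includes both the random mixture and the five-type mixtures of \cite{YaoLi}, for a fixed connection probability and strengths with finite fourth moment.

\begin{lemma}\label{lem2}
Let $M$ have zero diagonal and i.i.d. pairs $(m_{ij},m_{ji})$, $i<j$, with a fixed law whose coordinates have mean $m$ and finite fourth moments. Then w.h.p. $\|M/n-m\Pi\|\le n^{-1/8}$, and every row sum of $M/n$ is within $n^{-1/8}$ of $m$.
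\end{lemma}
\begin{proof}
Put $B=M-\mathbb{E}M$. A term of $\tr(BB^{\top})^2$ has zero mean unless each of its unordered index pairs occurs at least twice, which leaves at most three distinct indices. Thus $\mathbb{E}\|B\|^4=O(n^3)$. Each row sum of $B$ has fourth moment $O(n^2)$. Markov's inequality and a union bound finish the proof.
\end{proof}

\subsection{Opinion dynamics on signed networks}

A \emph{delay law} is a probability measure on $[0,\infty)$. Given a law $\nu_{ij}$ for each link, the opinions evolve by
\begin{equation}\label{eq:model}
\dot x_i(t)=\sum_j\int\big[w_{ij}x_j(t-u)-|w_{ij}|x_i(t-u)\big]\nu_{ij}(du).
\end{equation}
The choice $\nu_{ij}=\delta_\tau$ is the continuous-time model of \cite{YaoLi}, and $\nu_{ij}=\delta_{\tau_{ij}}$ gives one constant delay per link. If $\nu_{ij}=\nu_i$ for all $j$, we speak of \emph{individual laws}. In all cases the total weight of each link is unchanged.

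Let $L(s)$ have diagonal entries $\sum_j|w_{ij}|\hat\nu_{ij}(s)$ and off-diagonal entries $-w_{ij}\hat\nu_{ij}(s)$. For individual laws, $L(s)=N(s)L$ with $N=\mathrm{diag}\{\hat\nu_1,\dots,\hat\nu_n\}$. Put
\begin{equation}\label{eq:Delta}
\Delta(s)=s^{r-n}\det(sI+L(s)).
\end{equation}
Since $L(0)=L$ has rank $r$, the function $\Delta$ is entire whenever the $\hat\nu_{ij}$ are.

\begin{definition}
For laws with compact support, the convergence rate of system (\ref{eq:model}) is
\[
R=-\sup\{\re s:\Delta(s)=0\}.
\]
We write $R_0$ for the delay-free rate and $R^*(\tau)$ for the supremum of $R$ over all laws $\nu_{ij}$ supported in $[0,\tau]$. We write $\Rc$ for the supremum of $R$ when all links share one compactly supported law.
\end{definition}

If $R>0$, every solution has a limit $x_\infty$, and $R$ is the supremum of the numbers $\varrho$ such that $x(t)-x_\infty=O(e^{-\varrho t})$ for all solutions \cite[Chap.~7]{Hale}.

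Our laws are built in the following class of functions.

\begin{definition}
Let $\cK$ be the set of real measurable functions $k$ on $[0,\infty)$ with $|k(t)|\le C(1+t)^{-ct}$ for some $c,C>0$. Let $\hat\cK$ be the set of their Laplace transforms, and let $\cA=\mathbb{R}+\hat\cK$. A function $E$ is a \emph{rootless factor} if $E(s)-s\in\cA$ and $1/E\in\hat\cK$.
\end{definition}

The space $\cK$ is closed under multiplication by $t$ and by $e^{at}$, and under $k\mapsto\int_t^\infty|k|$. It is closed under convolution, as one sees by splitting the integral at $t/2$. Thus $\cA$ is an algebra of entire functions, each bounded on every right half-plane, and $\hat\cK$ is an ideal of $\cA$. A rootless factor has no zeros in $\mathbb{C}$.

\begin{lemma}\label{lem3}
(1). If $y$ is real, measurable and locally bounded, and $t|y(t)|\le K\int_{t-h}^t|y|$ for some $K,h>0$ and all large $t$, then $y\in\cK$.
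\\
(2). Let $D$ be a product of $j$ rootless factors, and let $Q$ be a polynomial in $s$ with coefficients in $\cA$. Then $Q/D\in\cA$ if $\deg Q\le j$, and $Q/D\in\hat\cK$ if $\deg Q<j$.
\end{lemma}
\begin{proof}
Let $m_i$ be the supremum of $|y|$ on $[ih,(i+1)h]$. For large $i$ we have $m_i\le(K/i)\max\{m_{i-1},m_i\}$, hence $m_i\le(K/i)m_{i-1}$. So $m_i\le CK^i/i!$, which proves (1). For a rootless factor $E$ we have $1/E\in\hat\cK$ and $s/E=1-(E-s)/E\in\cA$. This proves (2).
\end{proof}

\begin{lemma}\label{lem4}
Fix finitely many functions in $\cA$ and finitely many laws of the form $\nu=(1-p)\delta_0+b(t)dt$ with $b\in\cK$. There is $c>0$ such that, for all large $\tau$, the following holds on the half-plane $\re s\ge-c\log\tau$. Each of the functions is bounded by $e^{\sqrt\tau}$. For each of the laws there is a finitely supported law $\nu^\tau$ on $[0,\tau]$ with $\nu^\tau(\{0\})\ge1-p$ and
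\[
|\hat\nu^\tau(s)-\hat\nu(s)|\le(1+|s|)e^{-\tau}.
\]
\end{lemma}
\begin{proof}
Let $|k(t)|\le C(1+t)^{-4ct}$ for all the kernels $k$ involved, and put $\varrho=c\log\tau$. Then $e^{\varrho t}|k(t)|\le Ce^{-2t}$ for $t\ge t_*=e^{1/(2c)}\tau^{1/4}$. Hence $|\hat k|\le C+Ct_*e^{\varrho t_*}=o(e^{\sqrt\tau})$ on the half-plane. Moving the mass of $(\tau,\infty)$ to zero changes $\hat\nu$ by at most $Ce^{-2\tau}$. Rounding the remaining delays down to multiples of $e^{-(\varrho+1)\tau}$ changes it by at most $|s|e^{-\tau}$.
\end{proof}

We also use two classical estimates. The first is Harnack's inequality for a half-plane, and the second is Schottky's theorem in the form of \cite{Ahlfors}, applied to $\psi$ and $1/\psi$.

\begin{lemma}\label{lem5}
(1). If $u\ge0$ is harmonic in $\re s>-R$, where $R>0$, and $s=-R/2+i\omega$, then $u(s)\le(25/4+\omega^2/R^2)u(R)$ and $|\nabla u(s)|\le4u(s)/R$.
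\\
(2). If $\psi$ is analytic in the unit disk and omits $0$ and $1$, then $\big|\log|\psi(z)|\big|\le3\big(7+\big|\log|\psi(0)|\big|\big)$ for $|z|\le1/2$.
\end{lemma}

\section{Main results}\label{sec3}

We first construct delay laws that leave $\Delta$ with no zeros at all. We then find the best rate under a bound on the delays, and finally examine the role of the interaction types.

\subsection{Convergence faster than any exponential}

The key fact is that a nonnegative delayed term of any prescribed mass can remove all characteristic roots of a stable scalar equation.

\begin{lemma}\label{lem6}
Suppose that $f(s)-s\in\cA$ and that $f$ has no zeros in $\re s\ge0$. For every $\mu>0$ there is $b\in\cK$ with $b\ge0$ and $\int_0^\infty b=\mu$ such that $f+\hat b$ is a rootless factor.
\end{lemma}
\begin{proof}
The proof has three steps.

\textbf{Step 1:} We add an exponential memory whose pole lies to the right of all zeros.

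Since $f(s)-s$ is bounded on right half-planes, there are $\delta,m>0$ with $|f|\ge m$ on $\re s\ge-\delta$. Also $f(0)>0$. Let $a\in(0,\delta)$ be small, and suppose that $(s+a)f(s)+\mu a=0$ with $\re s\ge-\delta$. Then $|s+a|\le\mu a/m$, so $s$ is close to $0$ and $\re f(s)>0$. Consequently $\re(s+a)=-\mu a\re(1/f(s))<0$.

Fix such an $a$, put $\eta=\mu a$, and write
\[
F(z)=f(z-a)+\frac{\eta}{z}=z+c_0+\hat\sigma(z)+\frac{\eta}{z},
\]
with $c_0\in\mathbb{R}$ and $\sigma\in\cK$. The entire function $zF(z)$ has no zeros in $\re z\ge0$, hence none in $\re z\ge-\delta'$ for some $\delta'\in(0,1)$. On this half-plane $1/F(z)-1/(z+1)$ is analytic and $O(|z|^{-2})$. By Laplace inversion, $1/F=\hat v$ with $v$ continuous and $v(t)=O(e^{-\delta't})$. Since $1/F(z)=z/\eta+O(z^2)$ at zero,
\begin{equation}\label{eq:mom}
\int_0^\infty v(t)\,dt=0,\qquad\int_0^\infty tv(t)\,dt=-\frac1\eta.
\end{equation}
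The identity $F\hat v=1$ gives $v(0)=1$ and $v'=-c_0v-\sigma*v-\eta\int_0^tv$, so $v'$ also decays exponentially.

We have $-F'/F=\hat k$ on $\re z>0$, where
\[
k(t)=-v(t)+\big((t\sigma)*v\big)(t)+\eta\int_0^t(t-u)v(u)\,du.
\]
The function $k$ is Lipschitz and $k(0)=-1$. By (\ref{eq:mom}), $k(t)\to1$ as $t\to\infty$. Fix $h\ge1$ such that $k\ge1/2$ and $|\sigma|\le\eta/2$ on $[h,\infty)$.

\textbf{Step 2:} We cut off $k$, which removes the pole and all zeros.

For large $T$, put $\chi(t)=\min\{1,(T+1-t)_+\}$ and
\[
\kappa(t)=\chi(t)k(t)\big(1+\theta(t-T)_+\big),\qquad g(t)=\frac{\kappa(t)-k(t)}{t}.
\]
The number $\theta>0$ is determined by $\hat g(a)=0$. As $T\to\infty$, it tends to
\[
\int_0^\infty\min\{u,1\}e^{-au}du\Big/\int_0^1u(1-u)e^{-au}du.
\]
Hence there is $K\ge8$, independent of $T$, such that
\begin{equation}\label{eq:kappa}
|\kappa|\le K\chi,\quad|\kappa'|\le K,\quad\kappa\ge\chi/2\ \text{ on }[h,\infty).
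\end{equation}

Define $E=F\exp(\hat g)$ on $\re z>0$. Then $E(a)=F(a)$ and $-E'/E=\hat\kappa$. Since $\hat\kappa$ is entire, $E$ extends to an entire function without zeros.

The function $g$ is bounded and Lipschitz, and vanishes on $[0,T]$. So the convolution series $g_\pm=\sum_{j\ge1}(\pm g)^{*j}/j!$ vanish on $[0,T]$ and are locally Lipschitz, and they and their derivatives grow at most exponentially. For large $\re z$ it follows that $E=z+c_0+\hat y$ and $1/E=\hat v_1$, where
\begin{align*}
y&=\sigma+\eta+g_+'+c_0g_++(\sigma+\eta)*g_+,\\
v_1&=v+v*g_-.
\end{align*}
In particular, $y=\sigma+\eta$ on $[0,T)$. Because $\kappa(0)=-1$, the identities $-E'=\hat\kappa E$ and $(1/E)'=\hat\kappa/E$ become
\begin{equation}\label{eq:rec}
ty=\kappa'+c_0\kappa+\kappa*y,\qquad tv_1=-\kappa*v_1.
\end{equation}
We disregard null sets, and take $y$ continuous on $(T+1,\infty)$ as (\ref{eq:rec}) permits. Lemma \ref{lem3}(1) gives $y,v_1\in\cK$, so both Laplace representations hold on $\mathbb{C}$.

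Put $b(t)=e^{-at}(y(t)-\sigma(t))$. Then $b\in\cK$, and $f(s)+\hat b(s)=E(s+a)$ is a rootless factor. Moreover, $\hat b(0)=F(a)-f(0)=\mu$.

\textbf{Step 3:} We show that $y\ge\sigma$, and so $b\ge0$, if $T$ is large.

This is clear on $[0,T)$. Let $t_0=T+1+h$. For $T\le t\le t_0$, Eq. (\ref{eq:rec}) and $k(t)\to1$ give
\[
ty(t)=\eta T+o(T)+O\Big(\sup_{[T,t_0]}|y|\Big)
\]
as $T\to\infty$. Thus $y=\eta+o(1)$ uniformly on $[T,t_0]$, and $\eta/2\le y\le2\eta$ on $[h,t_0]$. Define
\[
J(t)=\int_h^t\chi(t-u)y(u)\,du.
\]
On $[T/2,t_0]$ we have $\eta t/4\le J(t)\le2\eta t$, and therefore $J(t)/4\le ty(t)\le8J(t)$.

We claim that $ty(t)>J(t)/8$ for all $t\ge t_0$. Otherwise, let $t>t_0$ be the first time of equality. Then $y>0$ on $[h,t]$, because $J$ would be positive at a first zero of $y$. For $u\ge t_0$, Eq. (\ref{eq:rec}) reads
\begin{equation}\label{eq:hom}
uy(u)=\int_h^u\kappa(u-u')y(u')\,du'.
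\end{equation}
Together with (\ref{eq:kappa}), this shows that
\[
J(u)/8\le uy(u)\le KJ(u)\qquad(T/2\le u\le t).
\]
As $\chi$ is nonincreasing, $J'(u)\le y(u)\le KJ(u)/u$ on this interval. If $t-T/2\le u\le u'\le t$, then $u'\le2u$, so $J(u')\le2^KJ(u)$ and
\[
y(u')\le K_1y(u),\qquad K_1=8K2^K.
\]
Let $Y$ be the supremum of $y$ on $[t-h,t]$. Integration over $u\in[t-T/2,t-h]$ gives $J(t)\ge(T/2-h)Y/K_1$. By (\ref{eq:kappa}) and (\ref{eq:hom}),
\begin{align*}
ty(t)&\ge\tfrac12J(t)-(K+1)hY\\
&\ge\Big(\frac12-\frac{(K+1)hK_1}{T/2-h}\Big)J(t).
\end{align*}
Since $K$, $K_1$ and $h$ do not depend on $T$, this is at least $J(t)/4$ for large $T$. The contradiction proves the claim, and shows that $y>0$ on $[h,\infty)$.

For $t\ge t_0$ and $T\ge16$, the claim yields
\[
y(t)\ge\frac1{8t}\int_{t-T}^{t-T/2}y\ge\frac1t\inf_{[h,\,t-T/2]}y.
\]
After at most $2t/T$ iterations we reach $[h,t_0]$. Hence $y(t)\ge(\eta/2)t^{-2t/T}$ for all $t\ge T$. On the other hand, $|\sigma(t)|\le Ct^{-ct}$ with $c,C$ independent of $T$. For large $T$ we obtain $y\ge|\sigma|$ on $[T,\infty)$.
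\end{proof}

\begin{remark}
Cutting off the kernel of the logarithmic derivative of $1/z$ produces the Dickman function, which solves $ty(t)=\int_{t-1}^ty$ \cite{deBruijn}. Step 2 is modeled on that fact. The search for a zero-free closed-loop function comes from strong stabilization \cite{YBL}. What turns the result into a delay law is that $b$ is nonnegative and has prescribed mass.
\end{remark}

To pass to a network, we eliminate individuals one at a time by Kron reduction \cite{DB}. The induction is in the spirit of the diagonal stabilization of Fisher and Fuller \cite{FF}.

\begin{lemma}\label{lem7}
Let $L$ be dominant of rank $r$. For every sufficiently small $p>0$ there are laws $\nu_i=(1-p)\delta_0+b_i(t)dt$, with $b_i\in\cK$, such that
\[
\Delta_L(s)=s^{r-n}\det(sI+N(s)L)
\]
is a product of $r$ rootless factors.
\end{lemma}
\begin{proof}
We use induction on $r$. If $r=0$, then $\Delta_L=1$ for any laws. Otherwise some diagonal entry is positive, say $l_{nn}$. Apply the induction hypothesis to the matrix $L'$ of Lemma \ref{lem1}(3) to choose $\nu_1,\dots,\nu_{n-1}$. Separating the sets that contain $n$ in (\ref{eq:minors}) gives
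\[
\Delta_L=Q+l_{nn}\hat\nu_n\Delta_{L'},
\]
where $Q$ is the sum over the sets that do not contain $n$. Both $Q$ and $s\Delta_{L'}$ are monic polynomials of degree $r$ in $s$ with coefficients in $\cA$. By Lemma \ref{lem3}(2),
\[
f=Q/\Delta_{L'}+(1-p)l_{nn}
\]
satisfies $f(s)-s\in\cA$.

We have $f\Delta_{L'}=\det(sI+V\tilde N(s)U)$, where $\tilde N=\mathrm{diag}\{\hat\nu_1,\dots,\hat\nu_{n-1},1-p\}$. If $\re s\ge0$, then $\|\tilde N(s)-I\|\le2p$. By Lemma \ref{lem1}(1), all eigenvalues of $V\tilde N(s)U$ then have positive real parts, provided $p$ is below a threshold depending only on $L$. So $f$ has no zeros in $\re s\ge0$.

Take $b$ from Lemma \ref{lem6} with $\mu=pl_{nn}$, and put $b_n=b/l_{nn}$. Then $\nu_n$ is a probability measure and $\Delta_L=(f+\hat b)\Delta_{L'}$.
\end{proof}

\begin{theorem}\label{thm1}
For every signed network and every $\varepsilon\in(0,1)$, there are individual laws with $\nu_i(\{0\})\ge1-\varepsilon$ and a constant $c>0$ such that every solution of (\ref{eq:model}) with bounded history satisfies
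\[
x(t)-x_\infty=O(t^{-ct})
\]
for some $x_\infty\in\ker L$. If the memory is initially empty, that is, $x(t)=0$ for $t<0$, then $x_\infty$ is the limit of the delay-free system with the same $x(0)$.
\end{theorem}
\begin{proof}
Take the laws of Lemma \ref{lem7} with $p\le\varepsilon$, and put
\begin{equation}\label{eq:G}
G(s)=(sI+VN(s)U)^{-1}.
\end{equation}
By Cramer's rule and Lemma \ref{lem3}(2), the entries of $G$ lie in $\hat\cK$ and those of $sG$ lie in $\cA$.

For $t\ge0$, system (\ref{eq:model}) reads $\dot x_i=-\nu_i*(Lx)_i+\phi_i$. The contribution $\phi_i$ of the history is bounded by $C\int_t^\infty b_i$, so $\phi_i\in\cK$. Solutions grow at most exponentially by Gronwall's inequality, and the Laplace transform gives $V\hat x=GV(x(0)+\hat\phi)$. Hence the entries of $Vx$, $Lx$ and $\dot x$ lie in $\cK$, with an exponent independent of the history. Integrating $\dot x$ proves the first assertion.

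If the memory is empty, then $\phi=0$. Since each $\nu_i$ has mass one, $x_\infty-x(0)=-U\int_0^\infty Vx\,dt$ lies in the range of $L$. Thus $x_\infty$ is the projection of $x(0)$ onto $\ker L$ along that range, as in the delay-free system.
\end{proof}

\subsection{Optimal convergence rate under bounded delays}

The laws of Theorem \ref{thm1} have unbounded support. To see what a bound on the delays costs, we use the fact that no delay can change the opinions much in a short time.

\begin{lemma}\label{lem8}
Let $\Lambda$ be an $n\times n$ matrix of compactly supported complex measures on $[0,\infty)$, whose total variations sum to at most $2$ in each row. Let $0<\beta\le r/n\le1$ with $r$ an integer, and let $R\ge4$. Suppose that $D(s)=s^{r-n}\det(sI+\hat\Lambda(s))$ is analytic and has no zeros in $\re s>-R$, and that
\[
|D'(s)/D(s)|\le nM(7+\omega^2)
\]
on the line $s=-R/2+i\omega$. Then $e^{\beta R/40}\le C_\beta M$, where $C_\beta$ depends only on $\beta$.
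\end{lemma}
\begin{proof}
Let $X$ solve $\dot X=-\Lambda*X$ with $X(0)=I$. Then $\|X(t)-I\|_\infty\le e^{2t}-1$. By Jacobi's formula, $D'/D=\hat\vartheta$ for large $\re s$, where
\[
\vartheta(t)=\tr\Big[X(t)-\int_{[0,t]}u\,\Lambda(du)X(t-u)\Big]-(n-r).
\]
For $t\le\beta/10$ we get
\[
|\vartheta(t)-r|\le n(e^{2t}-1+2te^{2t})\le5nt\le r/2.
\]
Fix a smooth $\varphi\ge0$ with integral one and support in $[\beta/20,\beta/10]$, and put $\Phi(s)=\int\varphi(t)e^{st}dt$. Parseval's formula gives
\[
\int\varphi\vartheta\,dt=\frac1{2\pi i}\int\frac{D'(s)}{D(s)}\Phi(s)\,ds
\]
along a vertical line far to the right. In $\re s\ge-R/2$ the function $D'/D$ is analytic and bounded, and $\Phi$ decays rapidly in vertical strips. So the line can be moved to $\re s=-R/2$. There, four integrations by parts give $|\Phi(s)|\le C_\beta e^{-\beta R/40}(4+\omega^2)^{-2}$. Therefore
\[
\frac{\beta n}2\le\Big|\int\varphi\vartheta\,dt\Big|\le C_\beta nMe^{-\beta R/40}.\qedhere
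\]
\end{proof}

\begin{theorem}\label{thm2}
For every signed network there are $c,C>0$ such that, for all large $\tau$,
\[
c\log\tau\le R^*(\tau)\le C\log\tau.
\]
For any $\varepsilon\in(0,1)$, the lower bound is achieved by finitely supported individual laws with $\nu_i(\{0\})\ge1-\varepsilon$, with $c$ and the threshold for $\tau$ depending on $W$ and $\varepsilon$. For normalized networks, the upper bound holds for all $\tau\ge2$ with an absolute constant $C$.
\end{theorem}
\begin{proof}
\textbf{Step 1:} For the lower bound, apply Lemma \ref{lem4} to the laws of Theorem \ref{thm1} and to the entries of $G$ and $sG$ in (\ref{eq:G}). Let $N^\tau=\mathrm{diag}\{\hat\nu_1^\tau,\dots,\hat\nu_n^\tau\}$. Then
\[
sI+VN^\tau U=G^{-1}\big(I+GV(N^\tau-N)U\big).
\]
On $\re s\ge-c\log\tau$ we have $\|GV(N^\tau-N)U\|=O(e^{\sqrt\tau-\tau})$. For large $\tau$ the left side is thus invertible on this half-plane. By (\ref{eq:minors}), the laws $\nu_i^\tau$ have rate at least $c\log\tau$.

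\textbf{Step 2:} For the upper bound, let the laws be supported in $[0,\tau]$, and let $\Delta$ have no zeros in $\re s>-R$, where $R\ge4$. Put $\Psi(s)=\Delta(s)/(s+2R)^r$, so that
\[
\Psi(s)=\Big(\frac{s}{s+2R}\Big)^r\det\Big(I+\frac{L(s)}{s}\Big).
\]
On the half-plane, $|s|\le|s+2R|$ and $\|L(s)\|_\infty\le2e^{R\tau}$. Hence $|\Psi|\le(3e^{R\tau})^n$ for $|s|\ge1$, and also for $|s|<1$ by the maximum principle. Since $\|L(R)\|_\infty\le2$, we have $|\Psi(R)|\ge6^{-n}$. So
\[
u=n(R\tau+\log3)-\log|\Psi|
\]
is harmonic and nonnegative, with $u(R)\le n(R\tau+3)$. As $|\Psi'/\Psi|=|\nabla u|$, Lemma \ref{lem5}(1) gives
\[
|\Delta'(s)/\Delta(s)|\le n(R\tau+4)(7+\omega^2)
\]
for $s=-R/2+i\omega$. Lemma \ref{lem8} with $\beta=r/n$ yields $e^{\beta R/40}\le C_\beta(R\tau+4)$. This forces $R\le C\log\tau$ for $\tau\ge2$, with $C$ depending only on $\beta$. For normalized networks we may take $\beta=1/2$.
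\end{proof}

\begin{remark}
A single uniform delay gives $R\le eR_0$ \cite{MK20}, and makes the system diverge once it is large. By Theorem \ref{thm2}, the best rate over heterogeneous delays instead tends to infinity with the permitted delay. This includes the networks on which no uniform delay gives any acceleration.
\end{remark}

\subsection{Convergence rate with one delay per link}

In Theorem \ref{thm2} each link carries several delays. In a large dense network this is unnecessary, because the many links of an individual realize a delay law together.

\begin{theorem}\label{thm3}
Consider a random mixture network with share of trust $q\in(0,1)$, and let $\varepsilon\in(0,1)$. There are $c,\tau_0>0$, depending only on $q$ and $\varepsilon$, with the following property. For each fixed $\tau\ge\tau_0$ there are finitely supported laws $\nu_+^\tau$ and $\nu_-^\tau$ on $[0,\tau]$, each with mass at least $1-\varepsilon$ at zero. If each trust link draws one constant delay from $\nu_+^\tau$ and each mistrust link draws one from $\nu_-^\tau$, independently, then w.h.p.
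\[
R\ge c\log\tau.
\]
This order in $\tau$ is optimal among all assignments of delays in $[0,\tau]$.
\end{theorem}
\begin{proof}
\textbf{Step 1:} We construct the laws. Let $p=\min\{\varepsilon,1/2\}$. Lemma \ref{lem6}, with $f=s+2(1-q)(1-p)$ and $\mu=2(1-q)p$, gives a law $\nu_-=(1-p)\delta_0+b_-dt$ for which
\[
E_1=s+2(1-q)\hat\nu_-
\]
is a rootless factor. The function $s+1-p+(1-q)\hat b_-$ has no zeros in $\re s\ge0$, since $(1-q)p<1-p$. Applying Lemma \ref{lem6} to it with $\mu=qp$ gives a law $\nu_+=(1-p)\delta_0+b_+dt$ for which
\[
E_2=s+q\hat\nu_++(1-q)\hat\nu_-
\]
is a rootless factor.

Apply Lemma \ref{lem4} to $\nu_\pm$, $1/E_j$ and $s/E_j$. Let $E_j^\tau$ be obtained from $E_j$ by replacing $\nu_\pm$ with $\nu_\pm^\tau$. On $\re s\ge-c\log\tau$ we have $E_j^\tau/E_j=1+O(e^{\sqrt\tau-\tau})$. Hence $|E_j^\tau|\ge e^{-\sqrt\tau}/2$ there for large $\tau$.

\textbf{Step 2:} We fix $\tau$ and let $n\to\infty$. Denote the delays by $\tau_{ij}$. For each of their finitely many possible values $u$, apply Lemma \ref{lem2} to the matrices $[s_{ij}1_{\{\tau_{ij}=u\}}]$ and $[|s_{ij}|1_{\{\tau_{ij}=u\}}]$. Their off-diagonal means are
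\[
\mathbb{E}|\xi|\,\big(q\nu_+^\tau(\{u\})\mp(1-q)\nu_-^\tau(\{u\})\big),
\]
respectively. Multiply by $e^{-su}$, sum over $u$, and divide by the row sums of $[|s_{ij}|]$. We find that w.h.p.
\[
sI+L(s)=E_1^\tau(s)\Pi+E_2^\tau(s)(I-\Pi)+O(n^{-1/8})
\]
in spectral norm, uniformly on $\re s\ge-c\log\tau$. As $\Pi$ is an orthogonal projection, the main term has an inverse of norm at most $2e^{\sqrt\tau}$. So w.h.p. $sI+L(s)$ is invertible on the whole half-plane. Optimality follows from Theorem \ref{thm2}, since the network is normalized.
\end{proof}

\subsection{Convergence rate with a common delay law}

So far different links have had different laws. If they must share one law $\nu$, then
\[
\Delta(s)=\prod_{\lambda\ne0}\big(s+\lambda\hat\nu(s)\big),
\]
where the product runs over the nonzero eigenvalues of $L$ with multiplicity. One law must now serve several scalar equations. As in simultaneous stabilization \cite{Blondel}, the obstruction comes from analytic functions that omit two values.

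\begin{theorem}\label{thm4}
There are absolute constants $c,C,\gamma_0>0$ with the following property. Let $W$ be normalized, and let $\gamma$ be the diameter of the set of nonzero eigenvalues of $L$.
\\
(1). If $\gamma>0$, then $\Rc\le C\log\log(32/\gamma)$.
\\
(2). If $0<\gamma\le\gamma_0$, then $\Rc\ge c\log\log(1/\gamma)$.
\\
(3). If $\gamma=0$, then $\Rc=\infty$.
\end{theorem}
\begin{proof}
The nonzero eigenvalues have mean $\bar\lambda=n/r\in[1,2]$, and $\gamma\le2$.

\textbf{Step 1:} We prove (1). Let $\lambda_2$ be an eigenvalue of largest modulus, so that $1\le|\lambda_2|\le2$. Choose a nonzero eigenvalue $\lambda_1$ with $|\lambda_2-\lambda_1|\ge\gamma/2$. Suppose that $\Delta$ has no zeros in $\re s>-R$, where $R\ge4$, and put
\[
\psi(s)=\frac{\lambda_2(s+\lambda_1\hat\nu(s))}{(\lambda_2-\lambda_1)s}
=1+\frac{\lambda_1(s+\lambda_2\hat\nu(s))}{(\lambda_2-\lambda_1)s}.
\]
On $\Omega=\{\re s>-R\}\setminus\{0\}$, this function is analytic and omits $0$ and $1$. At the points $s=i\omega$ with $|\omega|\ge R$ we have $|\lambda_1\hat\nu/s|\le1/2$, and so $\big|\log|\psi|\big|\le\log(8/\gamma)$.

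Every point of the strip $|\re s+R/2|\le R/4$ is joined to one of these points by a path of length at most $2R$ that stays at distance at least $R/4$ from $\partial\Omega$. Apply Lemma \ref{lem5}(2) along the path on at most $16$ disks of radius $R/4$. This gives $\big|\log|\psi|\big|\le C\log(8/\gamma)$ on the strip. By the gradient estimate for harmonic functions, $|\psi'/\psi|\le C\log(8/\gamma)$ on its middle line.

The function $D=s+\lambda_1\hat\nu$ satisfies $D'/D=\psi'/\psi+1/s$. Lemma \ref{lem8} with $n=r=\beta=1$ now gives $e^{R/40}\le C\log(8/\gamma)$, which proves (1).

\textbf{Step 2:} We prove (2) and (3). Lemma \ref{lem6}, with $f=s+1/2$ and $\mu=1/2$, gives a fixed law $\nu$ for which $E=s+\hat\nu$ is a rootless factor. Apply Lemma \ref{lem4} to $\nu$, $1/E$, $s/E$ and $\hat\nu/E$. Let $\tau$ be large, with $\gamma\le e^{-\tau}$. For a nonzero eigenvalue $\lambda$, the ratio $\zeta=\lambda/\bar\lambda$ satisfies $|\zeta-1|\le\gamma$. On $\re s\ge-c\log\tau$,
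\begin{align*}
\frac{s+\zeta\hat\nu^\tau}{E}&=1+(\zeta-1)\frac{\hat\nu}{E}+\zeta\frac{\hat\nu^\tau-\hat\nu}{E}\\
&=1+O(e^{\sqrt\tau-\tau}).
\end{align*}
Dividing all delays of $\nu^\tau$ by $\bar\lambda$ therefore gives a common law with rate at least $\bar\lambda c\log\tau$. Take $\tau=\log(1/\gamma)$ for (2), and let $\tau\to\infty$ for (3).
\end{proof}

\begin{corollary}\label{cor1}
For a random mixture network, the following statements hold w.h.p.
\\
(1). If $q\ne1/2$, then $\Rc$ is bounded by a constant depending only on $q$.
\\
(2). If $q=1/2$, then $\Rc\ge c\log\log n$. If in addition $\mathbb{E}(s_{12}s_{21})\ne0$, then $\Rc\le C\log\log n$.
\end{corollary}
\begin{proof}
By Lemma \ref{lem2}, $\|W-(2q-1)\Pi\|=O(n^{-1/8})$ w.h.p. The matrix $\Pi$ is symmetric. By the Bauer--Fike theorem and continuity of eigenvalues, $L=I-W$ has one eigenvalue within $O(n^{-1/8})$ of $2(1-q)$, and the others are within $O(n^{-1/8})$ of $1$. Thus $L$ is nonsingular and $\gamma=|2q-1|+O(n^{-1/8})$. Theorem \ref{thm4} gives (1) and the lower bound in (2).

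Since $\tr W=0$, every eigenvalue of $W$ has modulus at most $\gamma$, so $|\tr W^2|\le n\gamma^2$. By Lemma \ref{lem2} and the law of large numbers, $\tr W^2$ tends in probability to $\mathbb{E}(s_{12}s_{21})/(\mathbb{E}|\xi|)^2$. If this limit is nonzero, then $\gamma\ge1/n$ w.h.p., and Theorem \ref{thm4}(1) gives the upper bound.
\end{proof}

\section{Illustrative examples}\label{sec4}

Both examples in this section are worked out analytically.

\begin{example}
(Two delays already exceed the factor $e$.) Let $n=2$ and $w_{12}=w_{21}=1/2$, so that $R_0=1$ and $\Delta=s+\hat\nu$ for a common law. We use the known fact that a delay can damp an oscillator \cite{Abdallah}. Fix a small $A>0$ and put
\[
H(u)=u^2+1+Ae^{-3\pi u/2}.
\]
A zero of $H$ with $\re u\ge0$ must be close to $\pm i$. The zeros there are $\pm i-A/2+O(A^2)$, so there is none.

For small $\epsilon>0$, take $\nu=(1-p)\delta_{d_1/e}+p\delta_{d_2/e}$ with
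\[
d_1=1+\frac{\epsilon^2}2,\qquad d_2=\frac{3\pi}{2\epsilon},\qquad p=\frac{A\epsilon^2}2e^{1-d_2}.
\]
Suppose that $\Delta(ez)=0$ with $\re z\ge-1$. Then $|z|\le2$ and $z+e^{-1-z}=O(\epsilon^2)$. The identity
\[
z+e^{-1-z}=(z+1)\int_0^1\big(1-e^{-(z+1)t}\big)dt
\]
shows that the only zero of the left side in this half-plane is the double zero $-1$. Hence $z=-1+\epsilon u$ with $u$ bounded and $\re u\ge0$. Expansion gives $\Delta(ez)/e=\epsilon^2H(u)/2+O(\epsilon^3)$, which is nonzero for small $\epsilon$. Therefore $R>eR_0$.
\end{example}

\begin{example}
(The four mixtures of \cite{YaoLi}.) Case $(a)$ has only $(+/-)$ pairs. Case $(b)$ mixes $(+/-)$, $(+/+)$ and $(+/0)$ equally. Case $(c)$ mixes $(+/-)$, $(-/-)$ and $(-/0)$ equally. Case $(d)$ mixes all five types equally. The proof of Corollary \ref{cor1} shows that $R_0\to\min\{1,2(1-q)\}$. The mean $\mathbb{E}(s_{12}s_{21})$ is negative in Case $(a)$ and positive in Case $(d)$. Table \ref{tab2} lists the conclusions of Theorem \ref{thm3} and Corollary \ref{cor1}. Cases $(a)$, $(c)$ and $(d)$ have the same limiting delay-free rate, but a common law gives unbounded acceleration only in $(a)$ and $(d)$.
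\end{example}

\begin{table}[ht]
\caption{Rates for the four mixtures as $n\to\infty$. The last two rows give orders of magnitude. In the last row, $\tau$ is large and fixed.}\label{tab2}
\begin{tabular}{lcccc}
\hline
Case & $(a)$ & $(b)$ & $(c)$ & $(d)$\\
\hline
$q$ & $1/2$ & $4/5$ & $1/5$ & $1/2$\\
$\lim R_0$ & $1$ & $2/5$ & $1$ & $1$\\
$\Rc$ & $\log\log n$ & $1$ & $1$ & $\log\log n$\\
$R^*(\tau)$ & $\log\tau$ & $\log\tau$ & $\log\tau$ & $\log\tau$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec5}

We have determined, up to constant factors, how far time-invariant delay laws can accelerate the continuous-time Altafini model. The bound $e$ belongs to the case of a single delay. With individual laws, every signed network can converge faster than any exponential, and the best rate with delays up to $\tau$ has order $\log\tau$. Large dense random mixtures reach this order with one delay per link. Under a common law, their best rate is unbounded in $n$ exactly when trust and mistrust have equal mean weights.

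The constants in our lower bounds are not explicit and may be very small, and the laws must be tuned accurately. It remains open whether $R^*(\tau)/\log\tau$ has a limit and how that limit would depend on the network. The best rate of a fixed sparse network with only one delay per link is also unknown.

\end{document}
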